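# A square-root law for fixed non-stockout-probability policies in the lost-sales model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the periodic review lost-sales model with i.i.d. continuous demand of finite mean, a constant lead time $L\ge1$, and linear holding and penalty costs. The fixed non-stockout-probability ($FP_3$) policy is close to optimal in the numerical experiments of de Kok and Meijer. We show that its worst-case ratio to the optimal long-run average cost is of exact order $\sqrt L$, even when the target is optimized for each instance. The ratio lies between $1+(\sqrt{L+1}-1)/9$ and $\frac12+\sqrt{L+\frac14}$. The lower bound uses high penalty costs and nearly constant demand with rare disturbances, for which a base stock policy is almost optimal. If the projected stockout probability may vary by a factor $\kappa\in[1,L+1]$, the best attainable worst-case ratio is of order $\sqrt{(L+1)/\kappa}$. Our upper bound for the $FP_3$-policy holds for an explicit target that does not depend on demand. No target based on the costs, the lead time and the first two moments of demand guarantees a ratio below $\sqrt{L+1}$. With the newsvendor fractile as target, the worst-case ratio is exactly $L+1$.

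**Subject classifications:** inventory/production: lost sales, lead times, approximations/heuristics.

**Key words:** lost-sales model, non-stockout probability, myopic policy, worst-case analysis

## 1. Introduction

We study a single stockpoint under periodic review with lost sales, a constant lead time $L$, and linear holding and penalty costs. As the optimal policy depends on every outstanding order, much of the literature concerns simple policies. Base stock policies are asymptotically optimal for high penalty costs (Huh et al. 2009), and constant order policies are so for long lead times (Goldberg et al. 2016). For asymptotic results on the projected inventory level policy we refer to van Jaarsveld and Arts (2024) and Moradi et al. (2025). Guarantees that hold for all instances are known for the dual-balancing policy, with factor 2 (Levi et al. 2008), and for the capped base stock policy, with factor $7/3$ (Xin 2026, as reported in Hu 2026).

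Our subject is the $FP_3$-policy of van Donselaar et al. (1996). It chooses each order such that the probability $P_3$ of no stockout in the period of arrival equals a fixed target. With the newsvendor fractile as target, it is the myopic policy of Morton (1971). De Kok and Meijer (2023) optimize the target and find that the $FP_3$-policy is the best of the tested policies in 97% of their cases, while the base stock policy is never best. They argue that the policy is asymptotically optimal in both regimes above, and they tabulate targets by penalty cost, lead time and coefficient of variation. They also report a few cases in which it is beaten by a very small margin. To our knowledge, its worst-case performance has not been determined. The known example of an arbitrarily expensive myopic policy in Levi et al. (2007) concerns backlogging and non-stationary demand.

We show that the $FP_3$-policy has no constant guarantee under i.i.d. continuous demand. Its worst-case cost ratio is of exact order $\sqrt L$, however the target is chosen. The cause is the requirement that the stockout probability be steady. Any policy that keeps its projected stockout probability within a factor $\kappa\le L+1$ can be forced to lose a factor of order $\sqrt{(L+1)/\kappa}$, and this order is attainable.

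The instances behind the lower bound have high penalty costs and a demand that is nearly constant, apart from rare surges and dips. The distribution depends on the lead time and the penalty cost. Our results therefore do not contradict the experiments of de Kok and Meijer, nor asymptotic optimality for a fixed demand distribution.

Section 2 gives the model. We prove the lower bound in section 3 and upper bounds of the same order in section 4. Section 5 treats targets that are taken from a table or a formula, and section 6 concludes.

## 2. Model

Demands $D_1,D_2,\dots$ are i.i.d. and non-negative, with a continuous distribution function and a finite mean. The order $Q_t\ge0$ placed at the start of period $t$ arrives at the start of period $t+L$, where $L\ge1$ is an integer. The system starts without stock or outstanding orders. Policies may be randomized and may use the whole history. We normalize the holding cost to 1, so that $p>0$ is the ratio of penalty cost to holding cost. Table 1 lists the notation.

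**Table 1.** Notation

| Symbol | Meaning |
|---|---|
| $n$ | $L+1$ |
| $D(k,t]$ | $D_{k+1}+\dots+D_t$ |
| $A_t,\ X_t,\ \Lambda_t$ | total deliveries, sales and lost sales in periods $1,\dots,t$ |
| $I_t$ | stock at the start of period $t$, after delivery |
| $W_t$ | $I_t-D_t$; the end stock is $\tilde I_t=W_t^+$ and the amount lost is $W_t^-$ |
| $\mathcal F_t$ | information at the start of period $t$, including $Q_t$ |
| $P_{3,t}$ | projected non-stockout probability $P\{W_t>0\mid\mathcal F_{t-L}\}$, for $t\ge n$ |
| $\beta_t$ | projected stockout probability $1-P_{3,t}$ |

The cost of a policy $\pi$ and the optimal cost are
$$C(\pi;p)=\limsup_{T\to\infty}\frac1T\sum_{t=1}^TE[W_t^++pW_t^-],\qquad C^*(p)=\inf_\pi C(\pi;p).$$

An *$FP_3$-policy with target $\alpha$* is any policy with $P_{3,t}=\alpha$ for all $t\ge n$. For $\kappa\ge1$, a *$\kappa$-band policy* is any policy for which there is a constant $\beta$ with
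$$\beta\le\beta_t\le\kappa\beta\quad\text{almost surely, for all }t\ge n.$$
The 1-band policies are precisely the $FP_3$-policies. We are interested in
$$R(L,\kappa)=\sup_{D,\,p}\ \inf_{\pi\ \kappa\text{-band}}\ \frac{C(\pi;p)}{C^*(p)},$$
where the policy is chosen with full knowledge of the instance.

The dynamics are
$$X_t=\min\{A_t,\,X_{t-1}+D_t\},\qquad W_t=A_t-X_{t-1}-D_t.\tag{1}$$
In particular, $X_t$ is nondecreasing in $A_1,\dots,A_t$. For $t\ge n$ define
$$\xi_{t,j}=A_t-A_{t-j}\quad(1\le j\le L),\qquad \xi_{t,n}=A_t-X_{t-n}.$$
These quantities are $\mathcal F_{t-L}$-measurable, and $\xi_{t,n}$ is the inventory position after ordering in period $t-L$. Iterating (1) gives the representation that is also used by de Kok and Meijer (2023):
$$W_t=\max_{1\le j\le n}\big(\xi_{t,j}-D(t-j,t]\big),\qquad
\beta_t=P\{D(t-j,t]\ge\xi_{t,j},\ j=1,\dots,n\mid\mathcal F_{t-L}\}.\tag{2}$$

The following lemma implies that every target $\alpha\in(0,1)$ can be met in every period. We put $P_{3,L}=0$.

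**Lemma 1.** *For $t\ge n$, $P_{3,t}$ is a continuous nondecreasing function of $Q_{t-L}$ with limit 1. If $Q_{t-L}=0$, then $P_{3,t}\le P_{3,t-1}$.*

*Proof.* The conditional distribution of $X_{t-1}+D_t$ is continuous and is not affected by $Q_{t-L}$. The first statement thus follows from (1). If $Q_{t-L}=0$ and $t>n$, then $A_t=A_{t-1}$. Hence $\xi_{t,j}\le\xi_{t-1,j}$ for all $j$, and (2) gives $\beta_t\ge\beta_{t-1}$. If $t=n$, a zero order gives $\beta_t=1$. ∎

## 3. Lower bound

Suppose that demand is almost always close to a level $m$. If the latest order is clearly above $m$, a stockout in its period of arrival requires a surge in that very period. If the recent orders are at most $m$, a large surge in any of the last $n$ periods may cause it. A policy that both restocks and removes surplus must therefore accept very different stockout probabilities. We make this precise and then construct a demand process for which both actions are needed.

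### 3.1. Consequences of a steady stockout probability

A high stockout probability rules out large orders.

**Lemma 2.** *Let $y\ge0$. If $\beta_t>P\{D>y\}$ for all $t\ge n$, then $E[\Lambda_T]\ge T(E[D]-y)$ for all $T$.*

*Proof.* By (2), an order $Q_{t-L}\ge y$ would give $\beta_t\le P\{D\ge y\}=P\{D>y\}$. So all orders are below $y$, and $X_T\le Ty$. ∎

A low stockout probability forces the policy to keep the surplus left by a dip in demand until later surges have used it up. This holds on every sample path.

**Lemma 3.** *Let $m,M>0$ and*
$$\gamma=P\Big\{\min_{1\le i\le n}D_i\ge m,\ \max_{1\le i\le n}D_i\ge m+M\Big\}.$$
*If $\beta_t<\gamma$ for all $t\ge n$, then for all $t\ge r\ge n$,*
$$\tilde I_t\ \ge\ \min\{M,\,m-D_r\}-\sum_{i=r-L}^t(D_i-m)^+.\tag{3}$$

*Proof.* Let $k\ge n$. Suppose that $\xi_{k,j}\le jm$ for all $j\le L$ and that $\xi_{k,n}\le nm+M$. By (2), period $k$ then has a stockout whenever $D_{k-L},\dots,D_k$ are all at least $m$ and one of them is at least $m+M$. This gives $\beta_k\ge\gamma$, a contradiction.

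Write $Y_k=A_k-km$. We have shown that every $k\ge n$ has at least one of the following properties:

- (a) $Y_{k-j}<Y_k$ for some $j\in\{1,\dots,L\}$;
- (b) $\xi_{k,n}>nm+M$.

Start at $k=t$. As long as $k\ge r$ and (a) holds, replace $k$ by the corresponding $k-j$. The procedure stops at some $k$ with $Y_k\le Y_t$. Sales never exceed demand, so
$$\tilde I_t\ge\tilde I_k+A_t-A_k-D(k,t]\ge\tilde I_k+\sum_{i=k+1}^t(m-D_i).\tag{4}$$

If $k<r$, then $k\ge r-L$. The sum in (4) contains the term $m-D_r$, and every other term is at least $-(D_i-m)^+$. This gives (3).

If $k\ge r$, then (b) holds at $k$. By (2),
$$\tilde I_k\ge\xi_{k,n}-D(k-n,k]\ge M-\sum_{i=k-L}^k(D_i-m)^+.$$
Substitution in (4) again gives (3). ∎

### 3.2. Demand with rare disturbances

Fix $m>0$ and a finite measure $\nu$ on a bounded subset of $(-m,\infty)\setminus\{0\}$. Write $|\nu|$ for its total mass and $\nu_+=\nu(0,\infty)$. For small $\theta>0$, let the disturbance $J$ be 0 with probability $1-\theta|\nu|$ and be drawn from $\nu/|\nu|$ otherwise.

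A demand $D$ as in section 2 is a *$(\nu,\theta)$-demand* if it can be written as
$$D=m+J+\eta,\qquad E|\eta|\le\theta^2,\qquad P\{0\le\eta\le\theta^2\}\ge1-\theta^2.\tag{5}$$
The pairs $(J_t,\eta_t)$ are i.i.d. over time. We take $p=\lambda/\theta$ with $\lambda>0$ fixed, and let $\theta\to0$ while all other parameters stay fixed. All $O(\cdot)$ terms are uniform over policies and over demands that satisfy (5).

The term $\eta$ leaves room for a very rare large demand, with which we can set the coefficient of variation.

**Lemma 4.** *Let $\nu$ consist of finitely many atoms and let $c_D>0$. For all small $\theta$ there is a $(\nu,\theta)$-demand with coefficient of variation $c_D$ and with a smooth positive density on $(0,\infty)$.*

*Proof.* Let $U$ be independent of $J$, with a smooth density supported in $[0,\frac12]$. With probability $1-\theta^6$ put $D=m+J+\theta^2U$. Otherwise let $D$ be exponential with mean $K\in[1,c_Dm\theta^{-3}]$. Then $E|\eta|\le\theta^2/2+O(\theta^3)$, so (5) holds.

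The mean is $m+O(\theta)$ and the variance is $2\theta^6K^2+O(\theta)$. At the two ends of the range of $K$, the coefficient of variation tends to $0$ and $\sqrt2\,c_D$. By continuity it equals $c_D$ for some $K$. ∎

The mean can also be prescribed, since a change of the demand unit does not affect cost ratios.

For small $\theta$, costs are described by the newsvendor function
$$\varphi_\lambda(z)=z+\lambda\int(x-z)^+\,\nu(dx),\qquad z\ge0.$$
Let $z_t=(I_t-m)^+$ denote the buffer above normal demand in period $t$.

**Lemma 5.** *Consider a $(\nu,\theta)$-demand and let $p=\lambda/\theta$.*

*(i) For fixed $z\ge0$, the base stock policy with level $nm+z$ costs at most $\varphi_\lambda(z)+O(\theta)$.*

*(ii) Under any policy, $E[W_t^++pW_t^-\mid\mathcal F_t]\ge(1-\theta|\nu|)\,\varphi_\lambda(z_t)-O(\theta)$.*

*Proof.* (i) The policy has $\xi_{t,n}=nm+z$, so for $t\ge n$,
$$\tilde I_t=nm+z-D(t-n,t]+\Lambda_t-\Lambda_{t-n}.\tag{6}$$
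If demand is lost in period $t\ge n$, then $\tilde I_t=0$, and hence
$$\Lambda_t-\Lambda_{t-n}=\sum_{i=t-L}^t(J_i+\eta_i)-z\le\sum_{i=t-L}^tu_i,$$
where
$$u_i=|\eta_i|+(J_i-z)^++z\,\mathbf 1\{J_i>0\text{ and }J_k>0\text{ for some }i-L\le k<i\}.$$
The inequality follows by subtracting $z$ from the first positive disturbance in the window, if there is one.

Working backwards from $T$, we cover all periods in $[n,T]$ that have lost sales by disjoint windows of this kind. Thus $\Lambda_T\le D(0,L]+\sum_{i\le T}u_i$. The average amount lost is therefore at most $\theta\int(x-z)^+\nu(dx)+O(\theta^2)$. By (6), the average end stock is at most $z+O(\theta)$.

(ii) Replacing $D_t$ by $m+J_t$ changes the conditional expected cost by at most $\max\{1,p\}\theta^2=O(\theta)$. For $y=I_t-m$ we have
$$E(y-J)^+\ge(1-\theta|\nu|)y^+,\qquad pE(J-y)^+\ge\lambda\int(x-y^+)^+\nu(dx).$$
Adding these inequalities proves (ii). ∎

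We next apply Lemmas 2 and 3 to this demand process.

**Lemma 6.** *Consider a $(\nu,\theta)$-demand with $\theta$ sufficiently small.*

*(i) If $\beta_t>\theta\nu_++\theta^2$ for all $t\ge n$, then $E[\Lambda_T]/T\ge\theta\int x\,\nu(dx)-2\theta^2$.*

*(ii) Fix $M>0$ with $\nu(-\infty,-M]>0$, and fix $0<a<n\,\nu[M,\infty)$ and $z\ge0$. In a sequence of independent draws from $\nu/|\nu|$, let $Z$ be the sum of the positive draws that precede the first draw in $(-\infty,-M]$. If $\beta_t\le a\theta$ for all $t\ge n$, then*
$$\liminf_{t\to\infty}E(z_t-z)^+\ge E(M-z-Z)^+-O(\theta).$$

*Proof.* By (5), $P\{D>m+\theta^2\}\le\theta\nu_++\theta^2$. Part (i) is then Lemma 2 with $y=m+\theta^2$.

For (ii), note that for small $\theta$,
$$\gamma\ge nP\{D\ge m+M\}\,P\{m\le D<m+M\}^L\ge n\big(\theta\nu[M,\infty)-\theta^2\big)\big(1-\theta|\nu|-\theta^2\big)^L>a\theta.$$
So Lemma 3 applies.

Extend the i.i.d. sequence $(J_i,\eta_i)$ to $i\le0$, and let $r\le t$ be the last period with $J_r\le-M$. Then $Z_t=\sum_{i=r}^tJ_i^+$ is distributed as $Z$. Put
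$$e_t=\sum_{i=r-L}^{r-1}J_i^++2\sum_{i=r-L}^t|\eta_i|+|D_t-m|.$$
The first and last terms have mean $O(\theta)$. The number of periods from $t$ back to $r-L$ is a stopping time for the reversed sequence, with mean $O(1/\theta)$. By Wald's identity the middle term also has mean $O(\theta)$.

On $\{r\ge n\}$, inequality (3) yields
$$z_t\ge\tilde I_t-|D_t-m|\ge M-Z_t-e_t.$$
Hence $E(z_t-z)^+\ge E(M-z-Z)^+-E[e_t]-M\,P\{r<n\}$. The last probability tends to 0 as $t\to\infty$. ∎

### 3.3. Cost under the best target

We now combine three kinds of disturbance. Small surges make a buffer worthwhile. Large surges are less frequent, but they prevent a policy with a low stockout probability from removing surplus. Dips create that surplus.

**Theorem 1. Lower bound for $FP_3$-policies and band policies.** *Let $1\le\kappa<L+1$ and $s=\sqrt{(L+1)/\kappa}$. Fix $\varepsilon>0$, a positive mean and a positive coefficient of variation. For every sufficiently large $p$ there are a demand distribution with these moments and a smooth positive density on $(0,\infty)$, and a base stock policy $BS$, such that $C(BS;p)\le(1+\varepsilon)C^*(p)$ and*
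$$C(\pi;p)\ge\Big(1+\frac{s-1}{9}-\varepsilon\Big)\,C(BS;p)\quad\text{for every $\kappa$-band policy }\pi.$$
*In particular, $R(L,\kappa)\ge1+(s-1)/9$.*

*Proof.* Fix $\sigma\in(1,s)$. With $\delta_x$ the unit mass at $x$, let
$$M=\sigma+1,\qquad d=\frac{7\sigma^2}{9M},\qquad \nu=(\sigma^2-1)\delta_1+\delta_M+d\,\delta_{-M},\qquad\lambda=\frac1\sigma.$$
Take $m=M+1$, $\theta=\lambda/p$, and the demand of Lemma 4. Then
$$\nu_+=\sigma^2,\qquad\int x^+\,\nu(dx)=\sigma^2+\sigma,\qquad\int x\,\nu(dx)=\tfrac29\sigma^2+\sigma.$$

The function $\varphi_\lambda$ has slopes $1-\sigma$, $1-1/\sigma$ and $1$ on $(0,1)$, $(1,M)$ and $(M,\infty)$, respectively. Since $\varphi_\lambda(1)=2$,
$$\varphi_\lambda(z)\ge2+(1-1/\sigma)(z-1)^+\quad\text{for all }z\ge0.\tag{7}$$
By Lemma 5, both $C^*(p)$ and the cost of the base stock policy with level $nm+1$ equal $2+O(\theta)$.

Let $\pi$ be a policy with $\beta\le\beta_t\le\kappa\beta$. We distinguish two cases.

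*Case 1: $\beta>\theta\sigma^2+\theta^2$.* Let $\lambda'=1/\sigma^2$ and split the penalty as $p=\lambda'/\theta+(\lambda-\lambda')/\theta$. As $\lambda'\nu_+=1$, the function $\varphi_{\lambda'}$ is nondecreasing. Its minimum is $\varphi_{\lambda'}(0)=1+1/\sigma$.

Apply Lemma 5(ii) to the holding cost together with the first part of the penalty, and Lemma 6(i) to the second part. This gives
$$C(\pi;p)\ge1+\frac1\sigma+\frac{\sigma-1}{\sigma^2}\Big(\frac29\sigma^2+\sigma\Big)-O(\theta)=2+\frac29(\sigma-1)-O(\theta).$$

*Case 2: $\beta\le\theta\sigma^2+\theta^2$.* Fix $a\in(\kappa\sigma^2,n)$. For small $\theta$ we have $\beta_t\le a\theta$. Since $\nu[M,\infty)=1$, Lemma 6(ii) applies with $z=1$. Together with Lemma 5(ii) and (7), it gives
$$C(\pi;p)\ge2+(1-1/\sigma)\,E(\sigma-Z)^+-O(\theta).$$
A draw from $\nu/|\nu|$ equals $-M$ with probability $w$ and equals 1 with probability $v$, where
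$$w=\frac{d}{d+\sigma^2}=\frac7{9\sigma+16},\qquad v=\frac{\sigma^2-1}{d+\sigma^2}\ge1-\frac1\sigma.$$
The inequality uses $d\le\sigma$. For integers $j\ge0$ it follows that $P\{Z=j\}\ge wv^j\ge w(1-j/\sigma)^+$. The trapezoidal rule overestimates the integral of a convex function, so
$$E(\sigma-Z)^+\ge w\sigma\sum_{j\ge0}\big((1-j/\sigma)^+\big)^2\ge w\sigma\Big(\frac\sigma3+\frac12\Big)=\sigma\,\frac{7(2\sigma+3)}{6(9\sigma+16)}\ge\frac{2\sigma}9.$$
Again $C(\pi;p)\ge2+\frac29(\sigma-1)-O(\theta)$.

The theorem follows by taking $\sigma$ close to $s$ and then $p$ large. ∎

The density in this proof has several peaks. These are not needed for the order of the bound.

**Corollary 1.** *Let $\kappa$ and $s$ be as in Theorem 1. For every sufficiently large $p$ there is a bounded demand with a unimodal density for which every $\kappa$-band policy costs at least $(s/60)\,C^*(p)$.*

*Proof.* We may assume $s>60$. Take $\sigma=0.99s$, $M=\sigma$, $m=2\sigma$ and $\lambda=1/\sigma$. Let $\nu$ be the sum of uniform measures of mass $\sigma^2-2$ on $(0,1)$, mass 2 on $(0,2\sigma)$, and mass $\sigma/4$ on $(-2\sigma,0)$. Let $\eta$ be uniform on $(0,\theta^2)$ if $J=0$, and zero otherwise. For small $\theta$ the density of $D$ is unimodal. We have
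$$\nu_+=\sigma^2,\quad\nu[M,\infty)=1,\quad\varphi_\lambda(1)\le3,\quad\int x\,\nu(dx)\ge\frac{\sigma^2}4,\quad\int x^+\nu(dx)\le\sigma^2.$$
In Case 1 above, Lemma 6(i) gives a cost of at least $\sigma/4-O(\theta)$.

For Case 2, generate the draws as the jumps of a compound Poisson process with jump intensity $\nu$. The first jump in $(-\infty,-M]$ occurs at an exponential time $\tau$ with rate $\sigma/8$, independently of the positive jumps. Jensen's inequality, conditional on $\tau$, gives
$$E(\sigma-Z)^+\ge\sigma E(1-\sigma\tau)^+\ge\frac{\sigma e^{-1/8}}{16}\ge\frac\sigma{19}.$$
Since $\varphi_\lambda(z)\ge z$, Lemmas 5(ii) and 6(ii) give a cost of at least $\sigma/19-O(\theta)$. Finally, $C^*(p)\le3+O(\theta)$ and $\sigma/57>s/60$. ∎

## 4. Upper bounds

We now show that the order in Theorem 1 cannot be increased. Write the target as $\alpha=b/(1+b)$. We bound the lost sales through the optimal cost at penalty $b$, and the inventory through the optimal cost at penalty $nb$. The square root appears when $p$ lies near the geometric mean of these two penalties.

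### 4.1. Comparison with other penalty costs

The first lemma says that a good policy need not order more than the myopic policy. Bounds of this kind go back to Morton (1969). Appendix A proves the average-cost version that we need.

**Lemma 7.** *(i) For all $b,\varepsilon>0$ there is a non-randomized policy $\pi'$ with $C(\pi';b)\le C^*(b)+\varepsilon$ and $P'_{3,t}\le b/(1+b)$ for all $t\ge n$.*

*(ii) For every $p>0$ there are $H,\ell\ge0$ with $C^*(p)=H+p\ell$ and $C^*(b)\le H+b\ell$ for all $b>0$.*

Let $\rho_b(x)=x^++bx^-$. The optimal cost of the backlog model with penalty $b$ is
$$B(b)=\min_{y\in\mathbb R}E\rho_b\big(y-D(0,n]\big).$$
Part (i) of the next lemma adapts the comparison by association that van Jaarsveld and Arts (2024) use for the projected inventory level policy. Part (ii) is due to Janakiraman et al. (2007).

**Lemma 8.** *(i) Under any policy, $E[\rho_b(W_t)\mid\mathcal F_{t-L}]\le B(b)$ on the event $\{P_{3,t}=b/(1+b)\}$.*

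*(ii) $B(b)\le C^*(nb)$.*

*Proof.* (i) Condition on $\mathcal F_{t-L}$. The convex function $u\mapsto E\rho_b(W_t+u)$ has derivative $P_{3,t}-b\beta_t=0$ at $u=0$. Thus
$$E\rho_b(W_t)=\min_uE\rho_b(u+W_t-EW_t).$$
Reveal $D_{t-L},\dots,D_t$ in order, and write $W_t-EW_t=\sum_i\Delta_i$ as a sum of martingale differences. By (2), $\Delta_i$ is nonincreasing and 1-Lipschitz in $D_i$ for given earlier demands. With $\Delta_i'=E[D]-D_i$, the difference $\Delta_i'-\Delta_i$ is therefore nonincreasing in $D_i$ and has mean zero.

Take expectations over $D_i$ only. For any constant $y$,
$$E\rho_b(y+\Delta_i')-E\rho_b(y+\Delta_i)\ge E\big[\rho_b'(y+\Delta_i)(\Delta_i'-\Delta_i)\big]\ge0,$$
where $\rho_b'$ is the right derivative. The last step is Chebyshev's inequality for two nonincreasing functions of one random variable.

Replace $\Delta_i$ by $\Delta_i'$ for $i=t,t-1,\dots,t-L$ in turn. At each step the other terms do not depend on $D_i$, so the expected cost does not decrease. Hence
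$$E\rho_b(u+W_t-EW_t)\le E\rho_b\big(u+nE[D]-D(t-n,t]\big).$$
Minimizing over $u$ proves (i).

(ii) Under any policy, $\tilde I_t\ge(\xi_{t,n}-D(t-n,t])^+$ and $\Lambda_t-\Lambda_{t-n}\ge(D(t-n,t]-\xi_{t,n})^+$. So $E[\tilde I_t+b(\Lambda_t-\Lambda_{t-n})]\ge B(b)$ for $t\ge n$. Averaging over $t$ counts each lost unit at most $n$ times. ∎

### 4.2. The $FP_3$-policy

**Theorem 2. Guarantee for the $FP_3$-policy.** *For $0<b\le p$, every $FP_3$-policy $\pi$ with target $b/(1+b)$ satisfies*
$$C(\pi;p)\le\max\Big\{\frac pb,\ 1+\frac{Lb}p\Big\}\,C^*(p).$$
*In particular, with $\hat s=\frac12+\sqrt{L+\frac14}$, the target $p/(p+\hat s)$ gives $C(\pi;p)\le\hat s\,C^*(p)$.*

*Proof.* Take $0<b'<b$, and let $\pi'$ be the policy of Lemma 7(i) for penalty $b'$. Let both policies face the same demands.

We show by induction that $A_t\ge A'_t$. Both are zero for $t\le L$. If the claim holds up to $t-1$, then $X_{t-1}\ge X'_{t-1}$ by (1). On the $\mathcal F_{t-L}$-measurable event $\{A_t<A_t'\}$ we then have $W_t\le W_t'$. This implies $P_{3,t}\le P'_{3,t}<b/(1+b)$, so the event has probability zero.

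It follows that $\Lambda_T\le\Lambda_T'$ for all $T$. The average amount lost under $\pi$ is thus at most $(C^*(b')+\varepsilon)/b'$. Since $C^*$ is nondecreasing, letting $\varepsilon\downarrow0$ and $b'\uparrow b$ bounds it by $C^*(b)/b$.

The cost in period $t$ is $\rho_b(W_t)+(p-b)W_t^-$. Lemmas 8 and 7(ii) now give
$$\begin{aligned}
C(\pi;p)&\le C^*(nb)+\Big(\frac pb-1\Big)C^*(b)\\
&\le H+nb\ell+\Big(\frac pb-1\Big)(H+b\ell)=\frac pb\,H+\Big(1+\frac{Lb}p\Big)p\ell.
\end{aligned}$$
This proves the first statement. The second follows with $b=p/\hat s$, because $\hat s=1+L/\hat s$. ∎

### 4.3. Band policies

With a wider band, we let its two ends control lost sales and inventory separately.

**Theorem 3. Square-root law.** *For $1\le\kappa\le L+1$ and $s=\sqrt{(L+1)/\kappa}$,*
$$1+\frac{s-1}9\le R(L,\kappa)\le1+s.$$

*Proof.* The lower bound is Theorem 1 if $s>1$, and is trivial if $s=1$.

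For the upper bound put $b_1=p/s$ and $b_0=b_1/\kappa$, so that $nb_0=sp$. Let $\alpha_i=b_i/(1+b_i)$, and let $\pi'$ be the policy of Lemma 7(i) for penalty $b_1$. Define $\pi$ by
$$A_t=\max\{A_t',\ \underline A_t\},\qquad t\ge n,$$
where $\underline A_t$ is the smallest value of $A_t\ge A_{t-1}$ that gives $P_{3,t}\ge\alpha_0$ in the system controlled by $\pi$. Both quantities are known in period $t-L$. By construction $P_{3,t}\ge\alpha_0$, and $X_t\ge X_t'$ by (1).

If $A_t=A'_t$, then $W_t\le W'_t$. In this case $P_{3,t}\le\alpha_1$ and $\tilde I_t\le\tilde I_t'$.

If $A_t>A'_t$, we claim that $P_{3,t}=\alpha_0$. When $A_t>A_{t-1}$, this follows from continuity and the minimality of $\underline A_t$. When $A_t=A_{t-1}$, we also have $A_{t-1}>A'_{t-1}$, and so $t>n$. Then $P_{3,t-1}=\alpha_0$ by induction, and Lemma 1 proves the claim.

Thus $\alpha_0\le P_{3,t}\le\alpha_1$ for all $t\ge n$. Since $(1-\alpha_0)/(1-\alpha_1)=(1+b_1)/(1+b_0)\le\kappa$, the policy $\pi$ is a $\kappa$-band policy.

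The two cases and Lemma 8(i) give $E[\tilde I_t]\le E[\tilde I_t']+B(b_0)$. Moreover $\Lambda_T\le\Lambda'_T$. Therefore
$$\begin{aligned}
C(\pi;p)&\le B(b_0)+C(\pi';p)\le C^*(sp)+s\big(C^*(p/s)+\varepsilon\big)\\
&\le(H+sp\ell)+(sH+p\ell)+s\varepsilon=(1+s)C^*(p)+s\varepsilon.
\end{aligned}$$
As $\varepsilon$ is arbitrary, the theorem follows. ∎

## 5. Choosing the target in practice

De Kok and Meijer (2023) propose to read the target from a table indexed by $p$, $L$ and the coefficient of variation. The target $p/(p+\hat s)$ of Theorem 2 uses no demand information at all. We show that no such table can improve its guarantee by more than $\hat s-\sqrt{L+1}$, which is less than $\frac12$. We also determine the exact worst case of Morton's myopic policy.

**Theorem 4. Targets from a table or a formula.**

*(i) Fix $L$, $\varepsilon>0$, a positive mean and a positive coefficient of variation. For every sufficiently large $p$ there are two demand distributions with these moments and the following property. For each target $\alpha$, under one of the two distributions every $FP_3$-policy with target $\alpha$ costs at least $(\sqrt{L+1}-\varepsilon)\,C^*(p)$.*

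*(ii) For the $FP_3$-policy with target $p/(p+1)$, the supremum of the cost ratio over all demand distributions and all $p$ equals $L+1$.*

*Proof.* Take $\lambda=1$, $\theta=1/p$, $m=2$ and $M=1$. We use the demands of Lemma 4 for two measures.

For $\nu_1=\sigma\delta_1$ we have $\varphi_1(1)=1$, so $C^*(p)\le1+O(\theta)$. If $1-\alpha>\sigma\theta+\theta^2$, Lemma 6(i) gives a cost ratio of at least $\sigma-O(\theta)$.

For $\nu_2=u\delta_1+d\delta_{-1}$ with $u,d>0$ we have $\varphi_1(0)=u$, so $C^*(p)\le u+O(\theta)$. Suppose that $1-\alpha\le a\theta$ for a fixed $a<nu$. Here $E(1-Z)^+=d/(d+u)$. Lemmas 5(ii) and 6(ii), with $z=0$, give a cost ratio of at least
$$\frac1u\cdot\frac d{d+u}-O(\theta).\tag{8}$$

For (i), take $\sigma$ slightly below $\sqrt n$, $u=1/\sigma$, $a\in(\sigma,n/\sigma)$, and $d$ large. For small $\theta$, every target falls under one of the two cases.

For (ii), note that $1-\alpha=1/(p+1)<\theta$. We may take $a=1$, $u$ slightly above $1/n$, and $d$ large, so that (8) is arbitrarily close to $n$. Theorem 2 with $b=p$ gives the matching upper bound. ∎

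## 6. Conclusions

For i.i.d. continuous demand we determined the order of the worst-case cost ratio of the $FP_3$-policy. Table 2 collects the bounds.

**Table 2.** Worst-case ratio to the optimal cost

| Policy | Lower bound | Upper bound |
|---|---|---|
| $FP_3$, newsvendor fractile | $L+1$ | $L+1$ |
| $FP_3$, best table in $p$, $L$ and two moments | $\sqrt{L+1}$ | $\frac12+\sqrt{L+\frac14}$ |
| $FP_3$, best target for the instance | $1+\frac19(\sqrt{L+1}-1)$ | $\frac12+\sqrt{L+\frac14}$ |
| Best $\kappa$-band policy, $1\le\kappa\le L+1$ | $1+\frac19\big(\sqrt{(L+1)/\kappa}-1\big)$ | $1+\sqrt{(L+1)/\kappa}$ |

Better tuning or more accurate computation cannot give the $FP_3$-policy a constant guarantee. Band policies can guarantee a factor $K$ only if $\kappa\ge(L+1)/(9K-8)^2$. For items with steady demand and occasional surges and dips, it is advisable to compare the $FP_3$-policy with a base stock policy before adopting it.

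Two questions remain open. We have not determined the leading constant for the instance-optimal target, which lies between $1/9$ and 1. It would also be useful to know which broad classes of demand distributions exclude the behaviour found here. By Corollary 1, unimodality is not sufficient.

## Appendix A. Proof of Lemma 7

Fix the penalty $b$ and a horizon $T>L$. The state in period $t$ is $x=(x_0,\dots,x_{L-1})$, where $x_0=I_t$ and $x_j$ is due in period $t+j$. With new order $x_L$, the next state is
$$\hat x=\big((x_0-D)^++x_1,\ x_2,\dots,x_L\big).$$
Let $V_{T+1}=0$ and
$$G_t(x,x_L)=E\big[\rho_b(x_0-D)+V_{t+1}(\hat x)\big],\qquad V_t(x)=\min_{x_L\ge0}G_t(x,x_L).$$
Let $q_t(x)$ be the smallest minimizer. It is zero for $t>T-L$.

Zipkin (2008) proves that these finite-horizon functions are $L^\natural$-convex after a linear change of variables to partial sums. We use two consequences: $V_t$ and $G_t$ are convex, and $V_t$ has increasing differences in $(x_0,x_j)$ for $1\le j<L$.

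*Differentiability.* By backward induction, $G_t$ and $V_t$ are Lipschitz and differentiable, with one-sided derivatives on the boundary. Indeed, $G_t$ inherits these properties from $V_{t+1}$, because $P\{D=x_0\}=0$. Convexity and the optimality of $q_t(x)$ give
$$V_t(x)+\nabla_xG_t(x,q_t(x))\cdot(y-x)\le V_t(y)\le G_t(y,q_t(x)).$$
Hence $\nabla V_t(x)=\nabla_xG_t(x,q_t(x))$. By Zipkin's result, every $\partial_jV_{t+1}(\hat x)$ is nonincreasing in $D$.

*The myopic bound.* Put $g_{t,j}=b+\partial_jG_t(x,x_L)$ for $0\le j\le L$, and $g_{t,L+1}=b$. Let $\alpha_j$ be the probability of no stockout in period $t+j$, given $(x,x_L)$. We show by induction on $j$ that, for all $(x,x_L)$,
$$g_{t,j}\ge\alpha_j(1+g_{t,j+1}),\qquad0\le j\le L,\quad t+j\le T.\tag{9}$$

For $j=0$,
$$g_{t,0}=E\big[\mathbf 1\{D<x_0\}\big(1+b+\partial_0V_{t+1}(\hat x)\big)\big].$$
Both factors are nonincreasing in $D$, and their means are $\alpha_0$ and $1+g_{t,1}$. Chebyshev's inequality gives (9).

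For $j\ge1$, let hats denote the quantities of period $t+1$, evaluated at $(\hat x,q_{t+1}(\hat x))$. By the induction hypothesis,
$$g_{t,j}=E[\hat g_{j-1}]\ge E[\hat\alpha_{j-1}(1+\hat g_j)].$$
Here $\hat\alpha_{j-1}$ depends only on $\hat x$, is nonincreasing in $D$, and has mean $\alpha_j$. If $j<L$, then $\hat g_j=b+\partial_jV_{t+1}(\hat x)$ is nonincreasing in $D$ with mean $g_{t,j+1}$, and Chebyshev's inequality applies again. If $j=L$, then $\hat g_L\ge b$ by the optimality of $q_{t+1}$. This proves (9).

At a positive optimal order we have $g_{t,L}=b$, and (9) gives $\alpha_L\le b/(1+b)$.

*Average costs.* Let $v_T(b)=V_1(0)$. Define $\pi^T$ as follows. Starting from the empty system, use $q_1,\dots,q_T$ for $T$ periods. Then order nothing until the system is empty, and start again. Positive orders give $P_{3,t}\le b/(1+b)$, and zero orders preserve this bound by Lemma 1.

By (2), the bound on $P_{3,t}$ implies that $\xi_{t,n}$, and hence the stock, is at most a constant that does not depend on $T$. Since $E[D]>0$, the emptying phase has bounded expected length. By Wald's identity its expected cost is at most a constant $K$ that does not depend on $T$. The cycles are i.i.d. and last at least $T$ periods, so the renewal-reward theorem gives
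$$C^*(b)\le C(\pi^T;b)\le\frac{v_T(b)+K}T.$$
Every policy has expected cost at least $v_T(b)$ in the first $T$ periods, so $\limsup_Tv_T(b)/T\le C^*(b)$. It follows that $v_T(b)/T\to C^*(b)$, and (i) holds with $\pi'=\pi^T$ for large $T$.

For (ii), let $H_T$ and $\ell_T$ be the expected end stock and lost sales per period under the $T$-period optimal policy for penalty $p$. Then $v_T(b)/T\le H_T+b\ell_T$ for all $b>0$, with equality at $b=p$. Any limit point $(H,\ell)$ of the bounded sequence $(H_T,\ell_T)$ has the required properties. ∎

## References

de Kok T, Meijer MS (2023) Fixed non-stockout-probability policies for the single-item lost-sales model. arXiv:2304.06936, revised 2024.

Goldberg DA, Katz-Rogozhnikov DA, Lu Y, Sharma M, Squillante MS (2016) Asymptotic optimality of constant-order policies for lost sales inventory models with large lead times. *Math. Oper. Res.* 41(3):898–913.

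Hu M (2026) A tight $\sqrt2$ guarantee for base stock and a 1.6 guarantee for $(r,Q)$ policies in continuous-review lost-sales inventory systems. arXiv:2610.34576.

Huh WT, Janakiraman G, Muckstadt JA, Rusmevichientong P (2009) Asymptotic optimality of order-up-to policies in lost sales inventory systems. *Management Sci.* 55(3):404–420.

Janakiraman G, Seshadri S, Shanthikumar JG (2007) A comparison of the optimal costs of two canonical inventory systems. *Oper. Res.* 55(5):866–875.

Levi R, Janakiraman G, Nagarajan M (2008) A 2-approximation algorithm for stochastic inventory control models with lost sales. *Math. Oper. Res.* 33(2):351–374.

Levi R, Pál M, Roundy RO, Shmoys DB (2007) Approximation algorithms for stochastic inventory control models. *Math. Oper. Res.* 32(2):284–302.

Moradi P, Arts J, Drent M (2025) A uniform bound for projection and constant order policies in the lost-sales inventory system. arXiv:2504.10132.

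Morton TE (1969) Bounds on the solution of the lagged optimal inventory equation with no demand backlogging and proportional costs. *SIAM Rev.* 11(4):572–596.

Morton TE (1971) The near-myopic nature of the lagged-proportional-cost inventory problem with lost sales. *Oper. Res.* 19(7):1708–1716.

van Donselaar K, de Kok T, Rutten W (1996) Two replenishment strategies for the lost sales inventory model: A comparison. *Internat. J. Production Econom.* 46–47:285–295.

van Jaarsveld W, Arts J (2024) Projected inventory level policies for lost sales inventory systems: Asymptotic optimality in two regimes. *Oper. Res.* 72(5). arXiv:2101.07519.

Xin L (2026) Preprint on a $7/3$ guarantee for capped base-stock policies, as cited in Hu (2026).

Zipkin P (2008) On the structure of lost-sales inventory models. *Oper. Res.* 56(4):937–944.
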